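# Mixed-Integer Persistency for All Right-Hand Sides: Characterization and Comparison Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed-integer linear programs with a fixed rational constraint matrix of full column rank. Costs and right-hand sides, including variable bounds, are free. A row may be restricted to integer right-hand sides if it has integer coefficients and contains no continuous variable. A set of integer variables is called persistent if, whenever the program has an optimum and an optimal relaxed solution is integer on this set, these values extend to an optimum of the program. The Nemhauser–Trotter theorem is the classical example.

We characterize the persistent sets of every such matrix. The criterion consists of an integrality condition and a rank condition on square submatrices. It shows that a failure of persistency can always be observed in a plane. We also prove that persistency in this sense is always explained by an improving mapping, which is independent of costs and right-hand sides and can be evaluated in polynomial time. If each integer variable has a bound, the integer part of a relaxed solution has a unique maximum persistent subset. It is found by pruning, in polynomial time when the number of constraints other than bounds is fixed.

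## 1 Introduction

A linear relaxation of a discrete problem often has an optimal solution in which most variables are integer. One would like to fix these variables and solve only the rest. In general this loses the optimum, since repairing a single fractional variable may change any of the others.

There are two classical situations in which the constraint matrix alone makes the step safe. In the first, the matrix is totally unimodular, and no fractional vertices occur. Hoffman and Kruskal [9] showed that this property is exactly what integrality for all integer right-hand sides and bounds requires. In the second, the matrix is the edge–vertex incidence matrix of a graph. The problem is then NP-hard and fractional vertices are common, but their integer coordinates can still be trusted [15]. This property is called *persistency*. To our knowledge, no counterpart of the Hoffman–Kruskal theorem has been published for it. We prove one, for an arbitrary subset of the integer variables.

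**Related Work.** Persistency was established for vertex packing by Nemhauser and Trotter [15] and for quadratic pseudo-Boolean functions by Hammer, Hansen and Simeone [7]. Hochbaum et al. [8] studied programs with two variables per inequality. For such programs with coefficients ±1, Kimura and Nakayama [11] proved that an optimum can be found among the roundings of a relaxed optimum. They gave counterexamples with three variables in a row and with a coefficient 2. Further sufficient conditions use dual multipliers [1], bisubmodularity [12] and $k$-submodularity [10]. Rodríguez-Heck et al. [16] showed that, under mild assumptions, the edge formulation is the only inexact stable set formulation that is persistent on all graphs.

Our starting point is the work of Shekhovtsov [17]. It explains a wide range of methods in energy minimization by *improving mappings*, and optimizes over classes of mappings that act on each variable separately. Its conditions are sufficient, and it suggests linearly constrained and mixed-integer problems as a next step. In these problems, overwriting some variables usually destroys feasibility, so more general mappings are needed.

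We use several known ideas. The exchange argument in Lemma 2.2 is the one behind the proximity theorem of Cook et al. [3]. For a single remaining variable, our rank condition is close to the exactness condition in Pugh's Omega test [14]. Our integrality condition is related to the total equimodularity of Chervet, Grappe and Robert [2]. Statement (b) of Theorem 2.4 is a facewise relative of LP-consist\-ency [4]. The pruning loop follows Swoboda et al. [19].

**Contribution.** For the model of §1.2, in which costs and admissible right-hand sides are free, we obtain the following.

- A necessary and sufficient condition for a set of variables to be persistent (Theorem 2.4). It allows arbitrary coefficients, one-sided inequalities and continuous variables.
- Completeness of improving mappings. Every persistent set has one, and it can be evaluated in polynomial time (Theorem 2.5), even when the remaining problem is NP-hard.
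- Existence and computation of the maximum persistent subset when integer variables have bounds (Theorem 3.1).
- The same characterization for sums of convex functions of prescribed integer linear forms (Theorem 4.2).

The criterion places recognition of persistent sets in coNP. We do not give a polynomial recognition algorithm for general matrices.

**Outline.** In §2 we prove the characterization. In §3 we solve the maximum persistency problem. In §4 we recover known theorems and treat further systems. §5 concludes, and Appendix A contains the remaining proofs.

### 1.1 Notation

Variables are indexed by $V=\{1,\dots,n\}$. The restriction of a vector $x$ to $S\subset V$ is $x_S$, and $e_j$ is a unit vector. Inclusion $\subset$ is non-strict. A row $a$ of a matrix $A$ is viewed as the linear form $x\mapsto ax$. For a set $J$ of rows, $A_J$ is the corresponding submatrix. A polytope is a bounded polyhedron, and every polyhedron is a face of itself.

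### 1.2 Mixed-Integer Programs

Fix $A\in\mathbb Q^{m\times n}$ of rank $n$ and a set $I\subset V$ of integer variables. The mixed-integer points form the additive group
$$G=\{x\in\mathbb R^n\mid x_I\in\mathbb Z^I\}.$$

Each row is declared *integer* or *real*. A row may be declared integer only if its coefficients are integers and vanish outside $I$. A vector $b\in\mathbb R^m$ is *admissible* if $b_a\in\mathbb Z$ for all integer rows $a$. We write $\lceil\tau\rceil_a=\lceil\tau\rceil$ for an integer row and $\lceil\tau\rceil_a=\tau$ for a real row.

With $\Lambda_b=\{x\mid Ax\le b\}$, the program and its relaxation are
$$\min\{\langle c,x\rangle\mid x\in\Lambda_b\cap G\},\tag{MIP}$$
$$\min\{\langle c,x\rangle\mid x\in\Lambda_b\}.\tag{LP}$$
An equation is a pair of rows. A *bound* is a row $e_j$ or $-e_j$, and its right-hand side varies like any other.

## 2 Persistent Sets

**Definition 2.1.** A set $S\subset I$ is *persistent* if the following holds for all admissible $b$ and all $c\in\mathbb R^n$ for which (MIP) has an optimal solution. For every optimal solution $v$ of (LP) with $v_S\in\mathbb Z^S$, there is an optimal solution $z$ of (MIP) with $z_S=v_S$.

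The Nemhauser–Trotter property says that every $S\subset I$ is persistent. In this section $S$ is fixed, $F=V\setminus S$ is the set of remaining variables, and $r=|F|$.

### 2.1 Improving Mapping

We want to move a feasible point $z\in G$ until it agrees with $v$ on $S$. The step $w=v-z$ does this but leaves $G$. We therefore look for a step in $G$ that acts similarly on all rows.

For $w\in\mathbb R^n$, let $C(w)$ be the polyhedron of all $g$ such that $g_S=w_S$ and, for every row $a$,
$$
\begin{aligned}
ag&=0 &&\text{if } aw=0,\\
ag&\le 0 &&\text{if } aw<0,\\
0\le ag&\le\lceil aw\rceil_a &&\text{if } aw>0.
\end{aligned}
$$
Directly from the definition, $w\in C(w)$, and
$$w'\in C(w)\ \Rightarrow\ C(w')\subset C(w).\tag{1}$$

**Lemma 2.2.** Let $z\in G$, $v\in\mathbb R^n$ and $g\in C(v-z)$. Suppose $z$ and $v$ satisfy $ax\le\beta$, where $a$ is a row and $\beta$ is admissible for it. Then so do $z+g$ and, for all small $\varepsilon>0$, the point $v-\varepsilon g$.

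*Proof.* If $av\le az$, then $ag\le0$. Otherwise $az+ag\le az+\lceil av-az\rceil_a=\lceil av\rceil_a\le\beta$. For the second claim only the case $av=\beta$ matters. Then $av\ge az$, so $ag\ge0$. ∎

Let $v$ be optimal for (LP) and let $z$ be feasible for (MIP). By the lemma, $v-\varepsilon g\in\Lambda_b$, so $\langle c,g\rangle\le0$. Suppose that we can choose $g(z)\in C(v-z)\cap G$ for every $z$. Then
$$\pi(z)=z+g(z)\tag{2}$$
preserves feasibility, does not increase the cost and satisfies $\pi(z)_S=v_S$. It is an improving mapping in the sense of [17], and it becomes idempotent if we take $g(z)=0$ when $z_S=v_S$. It depends on $v$ but not otherwise on $b$ or $c$.

### 2.2 Characterization

Call a set of rows *$F$-independent* if their restrictions to $F$ are linearly independent. The first condition is an integrality condition.

**(P1)** For every $F$-independent set $J$ of $r$ rows and every $j\in S$, the solution $u$ of $A_Ju=0$, $u_S=e_j$ belongs to $G$.

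Now let $J$ be an $F$-independent set of $r-1$ rows. The equations $A_Jy=0$, $y_S=0$ define a rational line. This line either lies in $G$ or meets it in $\mathbb Z\gamma$ for some $\gamma\ne0$. In the latter case, call a row $a$ with $a\gamma\neq0$ *coarse* if it is real or if $|a\gamma|\ge2$. These are the rows that can cut the line strictly between two points of $G$.

**Definition 2.3.** A *slit* is a triple $(J,p,q)$, where $J$ defines a line not contained in $G$ as above, and $p,q$ are coarse rows such that $p\gamma$ and $q\gamma$ have opposite signs.

**(P2)** The $r+1$ rows of every slit are linearly dependent in $\mathbb R^n$.

The restrictions of these rows to $F$ satisfy exactly one linear relation, up to scale. Condition (P2) requires that this relation also holds in every column $j\in S$.

**Theorem 2.4 (Characterization).** In the setting of §1.2, the following are equivalent for $S\subset I$.

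(a) $S$ is persistent.

(b) Let $b$ be admissible and let $\Phi$ be a face of $\Lambda_b$ that meets $G$. For every $v\in\Phi$ with $v_S\in\mathbb Z^S$, there is $z\in\Phi\cap G$ with $z_S=v_S$.

(c) Conditions (P1) and (P2) hold.

(d) $C(w)\cap G\ne\varnothing$ for every $w\in\mathbb R^n$ with $w_S\in\mathbb Z^S$.

**Theorem 2.5 (Evaluation).** There is a polynomial-time algorithm with the following specification. Its input is $A$, $I$, the row types, $S\subset I$ and a rational $w$ with $w_S\in\mathbb Z^S$. It returns either a point of $C(w)\cap G$ or a set of rows violating (P1) or (P2).

The implication (d) ⇒ (a) is given by the mapping (2). For (a) ⇒ (b), choose $c$ so that $\Phi$ is the optimal set of (LP). The optimal set of (MIP) is then $\Phi\cap G$. The next two subsections prove (b) ⇒ (c) and (c) ⇒ (d). The latter proof is the algorithm of Theorem 2.5, and its running time is analyzed in §A.1.

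### 2.3 Necessary Conditions

*Proof of (b) ⇒ (c).* Given a point $v$ and a set $J$ of rows vanishing at $v$, put
$$b_a=\max\{0,\lceil av\rceil_a\},\qquad \Phi=\{x\in\Lambda_b\mid A_Jx=0\}.\tag{3}$$
Then $b$ is admissible, and $\Phi$ is a face containing both $0\in G$ and $v$.

To prove (P1), take $v=u$. It is the only point of $\Phi$ with $x_S=e_j$, so (b) gives $u\in G$.

Suppose that a slit $(J,p,q)$ violates (P2). Its rows are then independent on $F\cup\{j\}$ for some $j\in S$. Orient $\gamma$ so that $p\gamma>0$. Let $u,u'\in G$ be the solutions in (P1) for $j$ and the sets $J\cup\{p\}$ and $J\cup\{q\}$. By independence they are distinct, so $u'=u+k\gamma$ with $k\in\mathbb Z\setminus\{0\}$. Negating both $u$ and $u'$ if necessary, we assume $k\ge1$. Then
$$p(u+\tau\gamma)=\tau\,p\gamma,\qquad q(u+\tau\gamma)=(k-\tau)\,|q\gamma|.$$

Apply (3) to $v=u+\gamma/2$. Both rows are coarse, and $\lceil\alpha/2\rceil<\alpha$ for integers $\alpha\ge2$. Hence
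$$b_p<p\gamma,\qquad b_q<k|q\gamma|.$$
Every point of $\Phi$ with $x_S=v_S$ therefore has the form $u+\tau\gamma$ with $0<\tau<1$. No such point lies in $G$, contrary to (b). ∎

The first obstruction lies on a line and the second in the plane spanned by $u$ and $\gamma$. We now show that excluding these two excludes failures in all dimensions.

### 2.4 Construction of the Mapping

The polyhedron $C(w)$ need not have its vertices in $G$, and deciding whether a polyhedron meets $G$ is hard in general. We use an auxiliary polytope whose vertices are in $G$ by (P1). One of its edges, together with (P2), identifies a constraint that can safely be made tight.

*Proof of (c) ⇒ (d).* By linearity, (P1) has the following consequence.

> (∗) If $x_S\in\mathbb Z^S$ and the rows vanishing at $x$ have rank $r$ on $F$, then $x\in G$.

Let $w_S\in\mathbb Z^S$, and let $Z$ be the set of rows vanishing at $w$. Define
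$$L=\{y\mid y_S=0,\ A_Zy=0\},\qquad M=w+L,\qquad d(w)=\dim L.$$
We use induction on $d=d(w)$, for all values of $w_S$ simultaneously. If $d=0$, then $w\in G$ by (∗), and we take $g=w$. Let $d\ge1$.

**Case 1: some row outside $Z$ vanishes at a point $w'\in C(w)$.** This row is not constant on $M$, so $d(w')<d$. Induction and (1) give a point of $C(w)\cap G$.

**Case 2: no row outside $Z$ vanishes anywhere on $C(w)$.** Call a row $a$ *positive* if $aw>0$, and put $\beta_a=\lceil aw\rceil_a$. Let
$$P=\{x\in M\mid ax\le\beta_a\text{ for all positive }a\}.$$

*Step 1: $P=C(w)$, and $P$ is bounded.* Clearly $C(w)\subset P$. A segment from $w$ to a point of $P\setminus C(w)$ would leave $C(w)$ at a point where a row outside $Z$ vanishes. Hence $P=C(w)$.

Let $y$ be a recession direction of $P$. Positive rows are bounded on $C(w)$, so they vanish on $y$. The whole line $w+\mathbb Ry$ then lies in $P=C(w)$. Rows negative at $w$ are bounded above on this line, so they vanish on $y$ as well. Thus $Ay=0$ and $y=0$.

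*Step 2: the auxiliary polytope.* Let $U$ be an inclusion-minimal set of positive rows whose inequalities define $P$ within $M$. Minimality has three consequences:

- every row of $U$ is non-constant on $M$;
- every inequality of $U$ is tight at some vertex of $P$;
- no two rows of $U$ are positive multiples of each other on $M$.

Define
$$Q=\{x\in M\mid ax\ge0\text{ for all }a\in U\}.$$
Its recession cone is the negative of that of $P$, so $Q$ is a polytope. It has dimension $d$, because $w$ satisfies its inequalities strictly. By (∗), all vertices of $Q$ belong to $G$.

*Step 3: there are a row $a\in U$ defining a facet of $Q$ and a point $z^0\in M\cap G$ with $az^0=\beta_a$.* Take any edge $[u,u']$ of $Q$. Choose facet-defining rows $p,q\in U$ with
$$pu=0<pu',\qquad qu'=0<qu.$$
The rows of $Z\cup U$ vanishing on the edge contain an $F$-independent set $J$ of size $r-1$.

The rows $J,p,q$ are linearly independent. Indeed, evaluating a linear relation at $u$ and at $u'$ shows that the coefficients of $q$ and $p$ are zero. By (P2), the triple $(J,p,q)$ is not a slit.

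Since $p$ increases and $q$ decreases along the edge, only two possibilities remain. If the line through $u$ and $u'$ lies in $G$, take $a=p$. Otherwise, one of $p,q$ is an integer row $a$ with $|a\gamma|=1$, and it takes every integer value on $u+\mathbb Z\gamma\subset G$. In both cases, the point $z^0$ of the line with $az^0=\beta_a$ belongs to $G$.

*Step 4: reduction of the dimension.* The point $z^0$ may violate other inequalities of $U$. We repair them by temporarily changing the coordinates in $S$.

Let $h\in G$ be the sum of $d$ affinely independent vertices of the facet $Q\cap\{ax=0\}$. Then $A_Zh=0$ and $ah=0$. Moreover,
$$a'h>0\quad\text{for all }a'\in U\setminus\{a\}.$$
Otherwise $a'$ would vanish on the facet and be a positive multiple of $a$ on $M$. Hence, for a large integer $N$, the point
$$z=z^0-Nh\in G$$
satisfies $A_Zz=0$, $az=\beta_a$, and $a'z\le\beta_{a'}$ for all $a'\in U$.

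Choose a vertex $v$ of $P$ with $av=\beta_a$ and put $w'=v-z$. The vector $w'_S$ is integer, and all rows of $Z\cup\{a\}$ vanish at $w'$. Since $a$ is non-constant on $M$, we have $d(w')<d$. By induction there is $g'\in C(w')\cap G$.

Set $g=z+g'\in G$. Then $g_S=v_S=w_S$ and $A_Zg=0$, so $g\in M$. Both $z$ and $v$ satisfy the inequalities of $U$, so by Lemma 2.2 the point $g$ does too. Therefore $g\in P=C(w)$. ∎

### 2.5 Properties

The following statements are proved in §A.2. The first two show that the characterization does not depend on how ties are treated.

**Statement 2.6 (Strong persistency).** Let $S$ be persistent and $b$ admissible. Suppose (LP) has optimal solutions and they all have the same integer restriction to $S$. Then every optimal solution of (MIP) has this restriction.

**Statement 2.7 (Unique optima).** Suppose every variable has both bounds and $S$ is not persistent. Then Definition 2.1 fails on an instance in which (LP) has a unique optimal solution.

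A variable that is persistent on its own is also controlled when its relaxed value is fractional.

**Statement 2.8 (Rounding).** Suppose every integer variable has both bounds, $b$ is admissible and (MIP) has an optimal solution. Let $v$ be optimal for (LP). Then some optimal solution $z$ of (MIP) satisfies $\lfloor v_j\rfloor\le z_j\le\lceil v_j\rceil$ simultaneously for all $j$ such that $\{j\}$ is persistent.

## 3 Maximum Persistency

Let $S_0\subset I$ be the set of integer variables that take integer values in a relaxed optimum. We seek its largest persistent subset.

Say that $j\in S$ *passes the test for $S$* if (P1) and (P2) hold for the set $\{j\}$ in the submatrix with columns $(V\setminus S)\cup\{j\}$. Both conditions of §2.2 treat the columns of $S$ separately. Thus $S$ is persistent if and only if all its members pass.

**Algorithm 1 (Pruning).**

1. Set $S:=S_0$.
2. While some $j\in S$ fails the test for $S$, remove $j$ from $S$.
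3. Return $S$.

**Theorem 3.1.** Suppose every integer variable has at least one bound. Then Algorithm 1 returns a persistent set that contains every persistent subset of $S_0$. It runs in polynomial time if either the number of rows other than bounds, or the number of variables outside the returned set, is bounded by a constant.

*Proof.* The returned set is persistent by Theorem 2.4. Let $S'$ be a persistent subset of the current set $S$, and let $j\in S'$. We show that $j$ passes the test for $S$, so that no member of $S'$ is ever removed.

Take $w$ supported on $(V\setminus S)\cup\{j\}$ with $w_j\in\mathbb Z$. Statement (d) for $S'$ gives $g\in C(w)\cap G$ with $g_{S'}=w_{S'}$. For $i\in S\setminus S'$, the bound of $i$ vanishes at $w$ and hence at $g$. Thus $g$ is also supported on $(V\setminus S)\cup\{j\}$. This proves (d), and therefore (c), for $\{j\}$ in the submatrix.

A test inspects $O(m^{r+1})$ sets of rows, and $r$ only grows during the algorithm. This gives the second time bound. For the first, let $k$ rows be other than bounds. An $F$-independent set $J$ of size at least $r-1$ contains bounds on all but at most $k+1$ variables of $F$. It does not matter which bound of a variable is used. So at most $2^k(n+1)^{k+1}$ choices of $J$ need to be inspected. ∎

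In particular, under this assumption persistent sets are closed under union.

## 4 Comparison Theorems

The table summarizes the systems treated below. Except in §4.5, all variables and rows are integer.

| System | Persistent sets |
|---|---|
| Totally unimodular [9] | all |
| At most two entries $\pm1$ per row [11, 15] | all |
| Convex functions of linear forms | those of the rows $\pm a$ |
| Bounded integer knapsack | determined by divisibility |
| Mixing set | all |
| Edge formulation with a clique cut [16] | not all, in general |

### 4.1 Unimodular Systems

Suppose all $r\times r$ minors of the columns $F$ lie in $\{0,\pm1\}$. Then (P1) holds by Cramer's rule. There are no slits, because each line has $|a\gamma|\le1$ for all rows. Thus $S$ is persistent, whatever its columns are.

Now let all bounds be present. By Cramer's rule and basis exchange, (P1) holds for all singletons if and only if, in each linearly independent set of rows, all non-zero maximal minors have the same absolute value. This is total equimodularity [2].

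That property does not imply persistency. The rows $(1,-1,-1)$, $(1,1,-1)$, $(1,-1,1)$ are totally equimodular. For $S=\{1\}$ they form a slit with $\gamma=(0,1,-1)$, and their determinant is $4$.

### 4.2 Two Variables per Inequality

The criterion gives a short proof of the classical case.

**Theorem 4.1 ([11, 15]).** If every row has at most two non-zero entries, each equal to $\pm1$, then every set is persistent.

*Proof.* For an $F$-independent set $J$, form a graph on $F$ whose edges are the rows of $J$ with two entries in $F$. The rows of $J$ meeting a component $K$ consist of a spanning tree and at most one extra row. On a solution of $A_Ju=0$, the tree makes $|u_i|$ constant on $K$.

In (P1), every component has an extra row. It forces either $u_i\in\{0,\pm1\}$ or $2u_i=0$, so $u$ is integer.

If $|J|=r-1$, exactly one component $K$ has no extra row, and $\gamma$ is a $\pm1$ vector supported on $K$. A coarse row has both its entries in $K$. The tree together with $p$ and $q$ gives $|K|+1$ rows supported on $K$. They are dependent, which proves (P2). ∎

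Statement 2.8 then gives the rounding theorem of [11].

### 4.3 Convex Higher Order Energies

Let $A$ be an integer matrix of rank $n$, and consider
$$E(x)=\sum_a\varphi_a(ax).\tag{4}$$
Each $\varphi_a\colon\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and linear between consecutive integers. Its domain is a closed interval with integer or infinite ends. The discrete problem minimizes $E$ over $\mathbb Z^n$, and the relaxation minimizes it over $\mathbb R^n$. This class includes convex cardinality potentials and convex penalties on integer filter responses.

**Theorem 4.2.** The following are equivalent.

(i) For every energy (4) whose discrete problem has a finite minimum, every relaxed minimizer that is integer on $S$ agrees on $S$ with a discrete minimizer.

(ii) Conditions (P1) and (P2) hold for $S$ and the system of integer rows $\pm a$.

The proof is in §A.3.

A quadratic pseudo-Boolean function is a sum of unary terms and non-negative multiples of $|x_i-x_j|$ and $|x_i+x_j-1|$. The relaxation of this form is the roof dual relaxation. Theorems 4.1 and 4.2 therefore recover the persistency theorem of [7].

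### 4.4 Knapsack

In the next case, persistency depends on the set $S$.

**Theorem 4.3.** Consider one row $\sum_i\alpha_ix_i\le b$ with positive integer coefficients, together with both bounds on every variable. A non-empty set $S$ is persistent if and only if the numbers $\alpha_i$, $i\in F$, are pairwise comparable under divisibility and each of them divides every $\alpha_j$, $j\in S$.

*Proof.* In (P1) the only non-trivial choice of $J$ is the knapsack row with bounds on $F\setminus\{i\}$. It gives the condition $\alpha_i\mid\alpha_j$.

On a coordinate line, at most one row is coarse. Every other line has
$$\gamma=(\alpha_ke_i-\alpha_ie_k)/\gcd(\alpha_i,\alpha_k)$$
for distinct $i,k\in F$. A slit formed by the two bounds of one variable is dependent. A slit formed by bounds of both variables exists exactly when neither coefficient divides the other. Its rows are independent because $S\ne\varnothing$. ∎

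### 4.5 Mixing Sets

The mixing set [6] has a continuous variable $s$, integer variables $x_i$ and real rows $s+x_i\ge b_i$, $s\ge b_0$. We also include both integer bounds on each $x_i$.

**Theorem 4.4.** For this system, every set of integer variables is persistent. If there are at least two integer variables and a real upper bound on $s$ is added, no singleton is persistent.

*Proof.* The matrix is totally unimodular, so (P1) holds and no integer row is coarse. Up to sign, each line has $\gamma=e_i$ or $\gamma=e_s-\sum_{i\in T}e_i$ for some set $T$. In the first case only one real row is non-zero on $\gamma$. In the second, all real rows have $a\gamma\le0$. There are no slits.

With the upper bound, take $S=\{1\}$. Let $J$ consist of the row $-s-x_2$ and bounds on $x_i$ for $i\ge3$. The rows $s$ and $-s-x_1$ complete a linearly independent slit. ∎

### 4.6 Cutting Planes

Take the edge formulation of the graph formed by the triangles $\{1,2,3\}$, $\{2,4,5\}$ and $\{3,6,7\}$. Add the clique row $x_1+x_2+x_3$, and let $S=\{1\}$.

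The clique row and the edges $24,25,36,37$ define the line with $\gamma=(0,1,-1,-1,-1,1,1)$. The edges $67$ and $45$ take the values $2$ and $-2$ on $\gamma$. These seven rows are independent, so (P2) fails. This is the mechanism of the counterexamples in [16]. By Theorem 2.4, whenever added rows destroy persistency, they violate (P1) or create such an independent slit.

## 5 Conclusions

We have determined which sets of variables are persistent for all costs and all admissible right-hand sides of a given mixed-integer system. Two obstructions, on a line and in a plane, account for every failure. When both are absent, an improving mapping exists and can be evaluated efficiently. The mechanism that [17] identified as common to many sufficient conditions is thus also necessary in this setting, provided that the mapping may couple variables.

### 5.1 Discussion

**Fixed Data.** Necessity uses the freedom to choose right-hand sides, including bounds. For prescribed right-hand sides, or for variables restricted to $\{0,1\}$, the criterion remains sufficient but we do not claim necessity. The same applies if rows containing continuous variables are restricted to integer right-hand sides. Methods that inspect the actual costs, such as [17, 19], can fix variables outside the set returned by Algorithm 1.

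**Approximate Solutions.** The mapping (2) applies to every feasible solution. By Theorem 2.5, for a persistent set $S$ and rational data, any incumbent can be made to agree with a relaxed optimum that is integer on $S$. This takes polynomial time and does not increase the cost.

**Open Questions.** Can (P1) and (P2) be tested together in polynomial time? The analogous problem for total unimodularity was solved through Seymour's decomposition theorem [13], and a structural theory may be needed here as well. It is also open whether a comparable criterion exists when the bounds are fixed to $[0,1]$.

## Appendix A Proofs

### A.1 Running Time

*Proof of Theorem 2.5.* Run the construction of §2.4. It can get stuck in two ways. A point may satisfy the assumptions of (∗) and lie outside $G$, in which case $r$ of its vanishing rows violate (P1). Or the triple in Step 3 may be a slit, which then violates (P2). In either event we return these rows.

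Each call makes at most one recursive call, with smaller $d$, so the depth is at most $r$. The case distinction, the set $U$, and the required edge, facets and vertices are found by polynomially many linear programs [5, 18]. It remains to bound the numbers involved.

Let $K$ denote quantities bounded by $2$ to a fixed polynomial in the encoding length of $A$. Suppose $\|w\|_\infty\le R$, where $R\ge1$, and $Dw\in\mathbb Z^n$ for a positive integer $D$.

Every vertex of $C(w)$, $P$ or $Q$, and also the point $z^0$, is the unique solution of $x_S=w_S$ and some equations $ax=0$ or $ax=\beta_a$. By Cramer's rule it has norm at most $KR$ and a common denominator $kD$ with $k\le K$. In Case 1 we choose $w'$ to be a vertex of $C(w)$. This is possible because $C(w)$ contains no line.

In Case 2 we first shift $z^0$. The space $L\cap\ker a$ contains $v-z^0$ and has a basis of integer vectors $y_i$ of norm at most $K$. Write $v-z^0=\sum_i\tau_iy_i$ and add $\sum_i\lfloor\tau_i\rfloor y_i$ to $z^0$. This preserves $z^0\in M\cap G$ and $az^0=\beta_a$, and gives $\|v-z^0\|_\infty\le K$. Each inequality of $U$ is now violated by at most $K$.

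Since $w_S$ is integer, the vertices of $Q$ have denominators at most $K$. Hence $a'h\ge1/K$ for $a'\in U\setminus\{a\}$, and some $N\le K$ suffices in Step 4.

Thus one call multiplies $R$ and $D$ by at most $K$. Over at most $r$ calls, all encoding lengths remain polynomial. ∎

### A.2 Properties

*Proof of Statement 2.6.* Let $v$ be optimal for (LP), and let $z$ be feasible for (MIP) with $z_S\ne v_S$. Take $g\in C(v-z)\cap G$. The point $v-\varepsilon g$ is feasible for (LP) and differs from $v$ on $S$, so it is not optimal. Therefore $\langle c,g\rangle<0$, and $z+g$ is strictly better than $z$. ∎

*Proof of Statement 2.7.* Take $v$, $J$ and $b$ from the violation constructed in §2.3. Here $v_S=\pm e_j$. By (3), $\Lambda_b$ is a polytope, and its points satisfy $x_S=\tau(x)v_S$ with $\tau(x)=v_jx_j\in[0,1]$.

The function $f(x)=-\sum_{a\in J}ax$ is non-negative on $\Lambda_b$ and vanishes at $0$ and $v$. It is positive on the compact set $\Lambda_b\cap G\cap\{\tau=1\}$. Choose $\varepsilon>0$ smaller than all its values there, and use the cost $f-\varepsilon\tau$.

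All relaxed optima now have $\tau=1$, while every feasible point of $G$ with $\tau=1$ is strictly worse than $0$. A sufficiently small generic perturbation of the cost preserves both facts and makes the relaxed optimum unique. ∎

*Proof of Statement 2.8.* Let $T$ be the set of $j$ for which $\{j\}$ is persistent. Choose an optimal $z$ that minimizes the sum, over $i\in T$, of the distances from $z_i$ to $[\lfloor v_i\rfloor,\lceil v_i\rceil]$.

Suppose this distance is positive for some $j\in T$. Then $|v_j-z_j|\ge1$. Put $w=(v-z)/|v_j-z_j|$ and take $g\in C(w)\cap G$ for $S=\{j\}$. Since $z+w\in\Lambda_b$, Lemma 2.2 shows that $z+g$ is feasible.

Every row tight at $v$ has $aw\ge0$ and hence $ag\ge0$. So $v-\varepsilon g\in\Lambda_b$ and $\langle c,g\rangle\le0$. Thus $z+g$ is optimal.

For $i\in T$, the bounds give $z_i\le z_i+g_i\le\lceil v_i\rceil$ if $z_i\le v_i$, and symmetrically otherwise. No distance increases. The distance for $j$ decreases because $g_j=w_j=\pm1$, a contradiction. ∎

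### A.3 Convex Energies

*Proof of Theorem 4.2.* Every integer program with rows $\pm a$ has the form (4). Its constraints are indicators of intervals, and its cost is a linear combination of rows because $A$ has rank $n$. Hence (i) implies (ii) by Theorem 2.4.

Assume (ii). Let $v$ be a relaxed minimizer that is integer on $S$, and let $z$ be a discrete minimizer. Take an integer $g\in C(v-z)$ for the rows $\pm a$.

Consider a row with $az<av$, and let $\sigma$ be the left derivative of $\varphi_a$ at $av$. We have $az\le a(z+g)\le\lceil av\rceil$, and all slopes of $\varphi_a$ on this interval are at most $\sigma$. For small $\varepsilon>0$ it follows that
$$\varphi_a(a(z+g))-\varphi_a(az)\ \le\ \sigma\,ag\ =\ \frac{\varphi_a(av)-\varphi_a(a(v-\varepsilon g))}{\varepsilon}.$$
The inequality between the outer expressions also holds when $az>av$, by symmetry. If $az=av$, both are zero. Summing over the rows gives
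$$E(z+g)-E(z)\le\frac{E(v)-E(v-\varepsilon g)}{\varepsilon}\le0.$$
So $z+g$ is a discrete minimizer that agrees with $v$ on $S$. ∎
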